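# Regular accumulation points of the feasible direction algorithm for nonlinear semidefinite programming are stationary: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the global convergence theorem for the feasible direction interior point algorithm of Aroztegui, Herskovits, Roche and Bazán. The data are assumed continuously differentiable and the initial point strictly feasible. As in the original work, the Hessian and multiplier estimates are bounded and uniformly positive definite, and the multiplier estimate commutes with the constraint matrix. We prove that every regular accumulation point is stationary. One entrywise identity yields nonsingularity of the linear systems, descent and complementarity, and a congruence turns the same identity into feasibility of short steps. Lipschitz derivatives and compact level sets are not needed. An example shows that regularity of the accumulation point, which the original proof also uses, cannot be omitted.

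**Keywords** nonlinear semidefinite programming, feasible directions, interior point methods, global convergence.

## 1 Introduction

This paper concerns the algorithm introduced by Aroztegui, Herskovits, Roche and Bazán [2] for the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad G(x)\preccurlyeq 0, \tag{1}$$

where $f$ is real valued and $G(x)$ is a symmetric $m\times m$ matrix. Each iteration solves two linear systems, combines their solutions into a direction, and backtracks along it. The main result of [2], Theorem 2 there, asserts that the accumulation points of the iterates are stationary.

The method descends from the algorithms for scalar constraints of Panier, Tits and Herskovits [6] and Herskovits [4]. Related methods were later given by Canelas, Carrasco and López [3] for second-order cone constraints, and by Roche, Herskovits, Bazán and Zúñiga [8] and Li, Yang and Jian [5] for semidefinite problems. Those papers treat different algorithms, and we have not compared their proofs with ours in detail. We know of no earlier simplification of the proof in [2].

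That proof rests on twelve lemmas, two propositions, a nonsingularity theorem and a step length estimate from [4]. It uses symmetric Kronecker products, a Schur complement, matrix square roots, inertia and Weyl's theorem. It also seeks a lower bound on the steps both near and away from stationary points.

The proof below consists of two elementary observations, two lemmas and a passage to the limit. Its only tool from matrix theory is that commuting symmetric matrices have a common orthonormal eigenbasis. There are three savings.

- Nonsingularity, descent and complementarity, proved separately in [2], are read off from one sum of squares, equation (10).
- To first order, a step changes $G(x)$ by a congruence and then subtracts a positive multiple of the identity, equation (14). Feasibility follows with no eigenvalue estimates.
- No bound on the steps near stationary points is needed.

We show that every regular accumulation point is stationary, for $C^1$ data, a strictly feasible start, and the conditions of [2] on the updated matrices. Regularity is part of the definition of stationarity in [2], so this gives the conclusion of [2, Theorem 2] in every case in which it is true. The regularity assumption printed in [2] is weaker than the one its proof uses, and is insufficient if read literally; see Section 5.

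Several ingredients are borrowed. Excluding a limit point by a locally uniform decrease of $f$ is a classical scheme, see Polak [7] and, for this family of methods, [6]. Multiplying the first linear system by its own solution, and the descent inequality for the combined direction, come from [4] and [2]. The common eigenbasis is used by Alizadeh, Haeberly and Overton [1] and in [2, Lemma 7]. That $ZG+GZ$ is the derivative of a congruence is familiar from the geometry of fixed rank matrices, which underlies the regularity condition of Shapiro [9]. Our contribution is the reduction of the whole argument to identity (4), together with the use of the congruence in the line search.

Section 2 contains the definitions and the two observations, and Section 3 recalls the algorithm. The theorem is proved in Section 4. Section 5 gives two examples, which the proof does not use.

## 2 Notation and basic concepts

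### 2.1 Notation

The space $\mathbb S^m$ of symmetric $m\times m$ matrices carries the inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$ and the usual semidefinite order. We write $\operatorname{sym}(M)=\frac12(M+M^\top)$ and

$$\Omega=\{x: G(x)\preccurlyeq0\},\qquad \Omega_a=\{x\in\Omega: f(x)\le a\}.$$

The derivative of $G$ and its adjoint are

$$DG(x)u=\sum_{p=1}^n u_p\frac{\partial G}{\partial x_p}(x),\qquad DG(x)^*Y=\Big(\Big\langle \frac{\partial G}{\partial x_p}(x),Y\Big\rangle\Big)_{p=1}^n .$$

### 2.2 Definitions

We keep the definitions of [2].

**Definition 1** Let $b_1,\dots,b_q$ be an orthonormal basis of $\ker G(x)$. The point $x$ is *regular* when the vectors

$$v_{ij}=\Big(b_i^\top\frac{\partial G}{\partial x_p}(x)\,b_j\Big)_{p=1}^n,\qquad 1\le i\le j\le q,$$

are linearly independent. In particular, $x$ is regular whenever $G(x)\prec0$.

**Definition 2** A regular point $x\in\Omega$ is *stationary*, with *multiplier* $Y\in\mathbb S^m$, when

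$$\nabla f(x)+DG(x)^*Y=0,\qquad G(x)Y=0. \tag{2}$$

It is a *Karush-Kuhn-Tucker (KKT) point* when, in addition, $Y\succcurlyeq0$.

### 2.3 Some technical results

First, if $x$ is regular and $Y\in\mathbb S^m$, then

$$G(x)Y=0\ \text{ and }\ DG(x)^*Y=0\quad\Longrightarrow\quad Y=0. \tag{3}$$

Indeed, the first equation gives $Y=\sum_{i,j}y_{ij}b_ib_j^\top$ with $y_{ij}=y_{ji}$. The second then reads $\sum_i y_{ii}v_{ii}+2\sum_{i<j}y_{ij}v_{ij}=0$, so every $y_{ij}$ vanishes. By (3), a stationary point has only one multiplier.

Second, let $G(x)\preccurlyeq0$ and $\Lambda\succ0$ commute. Take matrix entries in a common orthonormal eigenbasis, so that $G(x)=\operatorname{diag}(\gamma_i)$ and $\Lambda=\operatorname{diag}(\ell_i)$ with $\gamma_i\le0<\ell_i$. For $H,Y\in\mathbb S^m$ and $r\in\mathbb R$,

$$\operatorname{sym}\big(\Lambda H+G(x)Y\big)=-r\Lambda\quad\Longrightarrow\quad H_{ij}=-\frac{\gamma_i+\gamma_j}{\ell_i+\ell_j}\,Y_{ij}-r\,\delta_{ij}. \tag{4}$$

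This is the $(i,j)$ entry of the equation on the left, divided by $(\ell_i+\ell_j)/2$.

## 3 Description of the algorithm

The state of the algorithm is a triple $z=(x,B,\Lambda)\in\mathbb R^n\times\mathbb S^n\times\mathbb S^m$. Here $B$ stands in for the Hessian of the Lagrangian and $\Lambda$ for the multiplier. The state determines a linear map of $\mathbb R^n\times\mathbb S^m$ into itself,

$$W_z(u,Y)=\Big(Bu+DG(x)^*Y,\ \ \operatorname{sym}\big(\Lambda\,(DG(x)u)+G(x)Y\big)\Big). \tag{5}$$

The matrix $W(x,B,\Lambda)$ of [2] is this map written in coordinates.

We make three assumptions on the data and on the states $z^k=(x^k,B^k,\Lambda^k)$.

**Assumption 1** The functions $f$ and $G$ are $C^1$, and $G(x^0)\prec0$.

**Assumption 2** For every $k$, $\Lambda^kG(x^k)=G(x^k)\Lambda^k$.

**Assumption 3** The eigenvalues of all the $B^k$ and $\Lambda^k$ lie in one compact subinterval of $(0,\infty)$.

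All three are among the hypotheses of [2]; see Assumptions 2, 3 and 5–7 there.

### 3.1 The statement of the algorithm

**Parameters.** $\xi,\eta,\nu\in(0,1)$ and $\varphi>0$.

**Step 1. Direction.** At the current state $z$, solve

$$W_z(d_0,\Lambda_0)=(-\nabla f(x),\,0). \tag{6}$$

Stop if $d_0=0$. Otherwise solve

$$W_z(d_1,\Lambda_1)=(0,\,-\Lambda) \tag{7}$$

and put $d=d_0+\rho d_1$, where

$$\rho=\begin{cases}\min\Big\{\varphi\|d_0\|^2,\ (\xi-1)\dfrac{d_0^\top\nabla f(x)}{d_1^\top\nabla f(x)}\Big\}&\text{if } d_1^\top\nabla f(x)>0,\\[2mm] \varphi\|d_0\|^2&\text{otherwise.}\end{cases}$$

**Step 2. Line search.** Let $t$ be the largest of $1,\nu,\nu^2,\dots$ for which

$$f(x+td)\le f(x)+t\eta\,d^\top\nabla f(x), \tag{8}$$

$$G(x+td)\prec0. \tag{9}$$

**Step 3. Updates.** Replace $x$ by $x+td$, choose new $B$ and $\Lambda$ subject to Assumptions 2 and 3, and return to Step 1.

## 4 Global convergence

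Call a triple $z=(x,B,\Lambda)$ *admissible* if $x\in\Omega$ is regular, $B\succ0$, $\Lambda\succ0$, and $\Lambda$ commutes with $G(x)$. The two lemmas below hold for $C^1$ data. They will be applied both to the states $z^k$ and to their limits.

**Lemma 1** *Let $z$ be admissible. Then $W_z$ is invertible. If $d_0\ne0$, then $d_0^\top\nabla f(x)<0$. If $d_0=0$, then $x$ is stationary with multiplier $\Lambda_0$.*

*Proof* Suppose that $W_z(u,Y)=(-c,0)$ for some $c\in\mathbb R^n$. Multiply the first component by $u^\top$, and apply (4) with $r=0$ to the second:

$$-u^\top c=u^\top Bu+\langle DG(x)u,Y\rangle=u^\top Bu+\sum_{i,j}\frac{|\gamma_i|+|\gamma_j|}{\ell_i+\ell_j}\,Y_{ij}^2. \tag{10}$$

If $u\neq0$, this gives $u^\top c<0$. If $u=0$, it gives $\gamma_iY_{ij}=0$ for all $i,j$, that is, $G(x)Y=0$, while the first component reads $c+DG(x)^*Y=0$.

For $c=0$ only the second case can occur, and then $Y=0$ by (3). Hence $W_z$ is injective, and so invertible. For $c=\nabla f(x)$ the two cases are the two remaining claims. □

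**Lemma 2** *Let $z$ be admissible with $d_0\ne0$. Then $d^\top\nabla f(x)<0$. The direction $d'$ of Step 1 is defined at all triples $z'=(x',B',\Lambda')$ near $z$, and is continuous in $z'$. Moreover, there is $\tau\in(0,1]$ such that $x'$ and $d'$ satisfy (8) and (9) for all $t\in(0,\tau]$, whenever $z'$ is close enough to $z$ and $x'\in\Omega$.*

*Proof* By Lemma 1, $W_z$ is invertible and $d_0^\top\nabla f(x)<0$. Since $W_z$ is continuous in $z$, both properties persist near $z$, and the solutions of (6) and (7) are continuous there. In this neighborhood the two cases defining $\rho$ merge into

$$\frac1\rho=\max\Big\{\frac1{\varphi\|d_0\|^2},\ \frac{d_1^\top\nabla f(x)}{(\xi-1)\,d_0^\top\nabla f(x)}\Big\}, \tag{11}$$

where both denominators are positive. Thus $\rho$ is positive and continuous, and $d$ is continuous. Also $\rho\,d_1^\top\nabla f(x)\le(\xi-1)\,d_0^\top\nabla f(x)$ by (11), so

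$$d^\top\nabla f(x)\le\xi\,d_0^\top\nabla f(x)<0.$$

From now on, unprimed quantities belong to the fixed triple $z$. We write $o(t)$ for a term whose quotient by $t$ tends to zero as $(z',t)\to(z,0^+)$ jointly. Since $G$ is $C^1$,

$$G(x'+td')-G(x')=t\int_0^1DG(x'+std')\,d'\,ds=t\,DG(x)d+o(t).$$

The same expansion for $f$ gives

$$f(x'+td')-f(x')-t\eta\,d'^\top\nabla f(x')=t(1-\eta)\,d^\top\nabla f(x)+o(t). \tag{12}$$

By (6) and (7), we may apply (4) with $H=DG(x)d$, $Y=\Lambda_0+\rho\Lambda_1$ and $r=\rho$. In terms of the symmetric matrix $Z$ with entries $Z_{ij}=Y_{ij}/(\ell_i+\ell_j)$, it says that

$$DG(x)d=-ZG(x)-G(x)Z-\rho I. \tag{13}$$

As $G(x')\to G(x)$, it follows that

$$\begin{aligned}G(x'+td')&=G(x')-t\big(ZG(x')+G(x')Z\big)-t\rho I+o(t)\\ &=(I-tZ)\,G(x')\,(I-tZ)-t\rho I+o(t).\end{aligned} \tag{14}$$

For $x'\in\Omega$, the matrix $(I-tZ)G(x')(I-tZ)$ is negative semidefinite. So for $(z',t)$ close enough to $(z,0^+)$, the number (12) is negative and the matrix (14) is negative definite. These are the two tests. □

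**Theorem 1** *Let Assumptions 1–3 hold.*

*(i) The algorithm is well defined, $G(x^k)\prec0$ for all $k$, and $f(x^k)$ decreases. If the algorithm stops, its last iterate is stationary.*

*(ii) If it does not stop, every regular accumulation point $x^*$ of $\{x^k\}$ is stationary. Along any subsequence converging to $x^*$, $d_0^k$ tends to zero and $\Lambda_0^k$ tends to the multiplier of $x^*$.*

*Proof* (i) If $G(x^k)\prec0$, then $z^k$ is admissible. If $d_0^k=0$, then $x^k$ is stationary by Lemma 1. Otherwise Lemma 2, with $z'=z=z^k$, shows that the line search ends, with $f(x^{k+1})<f(x^k)$ and $G(x^{k+1})\prec0$. The claim follows by induction.

(ii) Take a subsequence with $x^k\to x^*$. By Assumption 3 it has a further subsequence, indexed by $K$, along which $z^k\to z^*=(x^*,B^*,\Lambda^*)$ with $B^*\succ0$ and $\Lambda^*\succ0$. Feasibility and commutation pass to the limit, so $z^*$ is admissible.

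Suppose that $d_0(z^*)\ne0$. By Lemma 2 at $z^*$, the step satisfies $t^k\ge\nu\tau$ for all large $k\in K$. By (8), along $K$,

$$f(x^k)-f(x^{k+1})\ \ge\ \eta\nu\tau\,\big|(d^k)^\top\nabla f(x^k)\big|\ \longrightarrow\ \eta\nu\tau\,\big|d(z^*)^\top\nabla f(x^*)\big|>0.$$

This is impossible, because the whole monotone sequence $f(x^k)$ converges to $f(x^*)$. Hence $d_0(z^*)=0$, and by Lemma 1 the point $x^*$ is stationary with multiplier $\Lambda_0(z^*)$.

Since $W_{z^*}$ is invertible, $(d_0^k,\Lambda_0^k)\to(0,\Lambda_0(z^*))$ along $K$. The multiplier is unique, so this limit does not depend on the subsequences chosen. This proves the last claim. □

The original theorem is a special case.

**Corollary 1** ([2, Theorem 2]) *Let Assumptions 1–3 hold. Suppose that $x^0\in\Omega_a$, that $\Omega_a$ is compact, and that its points are regular. Then either the algorithm stops at a stationary point, or $\{x^k\}$ has accumulation points and all of them are stationary.*

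*Proof* By Theorem 1(i) the iterates stay in the compact set $\Omega_a$. Apply Theorem 1(ii). □

All the arguments are local, so in Corollary 1 it suffices that $f$ and $G$ be $C^1$ near $\Omega_a$.

## 5 Two examples

Assumption 4 of [2] asks only that KKT points be regular, which is automatic under Definition 2. The proof in [2] uses more. It applies a nonsingularity theorem, valid at regular points, throughout $\Omega_a$ in order to bound the solutions of (6) and (7). Corollary 1 states the hypothesis as it is used there. The first example shows that the printed version is not enough.

**Example 1.** Let $n=m=1$, $f(x)=x$, $G(x)=x^3(x-1)$ and $B^k=\Lambda^k=1$. Then $\Omega=\Omega_1=[0,1]$, and $G<0$ on $(0,1)$. Since $G'(0)=0$, the only feasible solution of (2) is the regular point $x=1$, with $Y=-1$.

All seven assumptions of [2] therefore hold as printed, even if regularity is removed from the definition of a KKT point. By Theorem 1(i), the iterates starting from any $x^0\in(0,1)$ never stop, and they decrease to a limit in $[0,1)$. This limit does not satisfy (2).

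The analysis in [2] also announces that $d$ is a uniformly feasible field, meaning that a single $\tau>0$ gives $x+td\in\Omega$ for all $x\in\Omega_a$ and $t\in[0,\tau]$. Lemma 2 gives such a bound only locally, and only where $d_0\neq0$. The second example shows that the global statement can fail.

**Example 2.** Identify $\mathbb R^3$ isometrically with $\mathbb S^2$. Let $B$ and $\Lambda$ be identity matrices, and put

$$G(X)=-X,\qquad f(X)=\langle C,X\rangle,\qquad C=\begin{bmatrix}2&1\\1&2\end{bmatrix}.$$

Every point is regular, and $\Omega_a$ is compact with nonempty interior for $a>0$. At $X=\operatorname{diag}(\varepsilon,0)$ with $\varepsilon>0$, systems (6) and (7) give

$$d_0=-\begin{bmatrix}\frac{2\varepsilon}{1+\varepsilon}&\frac{\varepsilon}{2+\varepsilon}\\[1mm] \frac{\varepsilon}{2+\varepsilon}&0\end{bmatrix},\qquad d_1=\begin{bmatrix}\frac1{1+\varepsilon}&0\\0&1\end{bmatrix}.$$

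Hence $\rho\le\varphi\|d_0\|^2=O(\varepsilon^2)$. For each fixed $t>0$,

$$\det(X+td)=-\tfrac14t^2\varepsilon^2+O(\varepsilon^3),$$

so $X+td\notin\Omega$ when $\varepsilon$ is small. By continuity of $d$, the same happens at strictly feasible points near $X$.

## 6 Conclusions

For $C^1$ data and a strictly feasible start, under the boundedness and commutation conditions of [2], every regular accumulation point of the algorithm is stationary. The proof uses identity (4) twice. With $r=0$ it gives a sum of squares that settles the linear algebra, and with $r=\rho$ it gives a congruence that settles the line search. As in [2], the conclusion is stationarity, and nothing is claimed about the sign of the limiting multiplier.
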